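# Ordered convex ROC curves and the likelihood of the ROC convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract** The ROC convex hull (ROCCH) is the nonparametric maximum likelihood estimator (NPMLE) of one convex ROC curve. Comparing classifiers calls for the joint estimation of several curves, some of which must lie above others. We show that this problem, posed over distributions on the observed scores, is NP-hard even to approximate when the number of curves is unbounded and the order is a tree. The ROCCH supplies a remedy. In cost-curve coordinates, and before normalization, the concave envelope of the log-likelihood is an explicit function of the ROCCH plus a constant. Maximizing it under any order constraints is a convex program that can be solved approximately in polynomial time. For continuous scores with convex ROC curves, little is lost. If a fixed number of curves obey a partial order and the class sizes are comparable, the relaxed and exact maxima differ by $O_P(\log^2N)$, and both estimators have error $O_P(\log N/\sqrt N)$, where $N$ is the total sample size. For independent samples, the relaxed likelihood ratio test of the ordering has an explicit finite-sample critical value, and no test has a better error exponent.

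**Keywords** ROC convex hull · ROC dominance · Cost curve · NPMLE · NP-hardness · Likelihood ratio test

## 1 Introduction

A scoring classifier declares an instance positive when its score exceeds a threshold. As the threshold falls, the false positive rate (FPR) and the true positive rate (TPR) trace the receiver operating characteristic (ROC) curve $R$. Following machine learning usage, we call the curve *convex* if the region below it is convex, that is, if $R$ is a concave function. This holds exactly when the likelihood ratio of the two classes is nondecreasing in the score (Gneiting and Vogel 2022). One classifier is at least as good as another for all costs and class proportions when its convex ROC curve lies above that of the other (Blackwell 1953; Provost and Fawcett 2001).

Maximum likelihood estimation of one convex curve is well understood (Dykstra et al. 1995; Lloyd 2002; Carolan and Tebbs 2005; Westling et al. 2023). Lim and Won (2012) write the problem as a geometric program and identify its solution with the ROC convex hull (ROCCH), which the pool-adjacent-violators (PAV) algorithm computes (Fawcett and Niculescu-Mizil 2007). They suggest that the same program can impose an ordering on several convex curves, and so serve to compare classifiers.

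Likelihood methods are available for ordered distributions on a common scale (Brunk et al. 1966; Lim et al. 2009; Mösching and Dümbgen 2024). The scores of different classifiers have no common scale, and an ordering of their ROC curves does not say which thresholds are to be compared. Standard comparisons instead test the equality of areas (DeLong et al. 1988) or of curves (Venkatraman 2000). We know of no earlier analysis of the nonparametric maximum likelihood estimator (NPMLE) of ordered convex ROC curves with unrelated score scales.

In this paper we give such an analysis. We show that the ROCCH determines the concave envelope of the whole log-likelihood, which gives a convex relaxation for any set of order constraints (Sect. 2). The exact problem is NP-hard for tree orders on an unbounded number of curves, so no efficient formulation covers general orderings unless P = NP (Sect. 3). For continuous scores whose curves are convex and obey a partial order, we bound the gap of the relaxation and the errors of both estimators (Sect. 4). For independent samples of continuous scores with convex curves, the relaxation gives a test of the ordering that is valid at every sample size and has the optimal error exponent (Sect. 5).

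Several ingredients are borrowed. Our coordinates are the standard measures of Blackwell (1953), which are equivalent to the cost curves of Drummond and Holte (2006). The envelope has the form of the program of Eisenberg and Gale (1959), and its derivation uses the insensitivity of PAV to the choice of loss (Barlow and Brunk 1972). Nested polytopes are a known source of hardness (Vavasis 2009). The optimality proof follows Hoeffding (1965), with hulls in place of empirical distributions. That ranks lose nothing in error exponent for the two-sample problem is due to Hájek (1974).

## 2 Maximum likelihood estimation of ordered convex ROC curves

### 2.1 Likelihood

A *study* consists of the scores that one classifier gives to $m\ge1$ negative and $n\ge1$ positive instances. Put $M=m+n$. List the $J$ distinct scores in decreasing order. Let the $j$th be shared by $a_j$ negatives and $b_j$ positives, and put $d_j=a_j+b_j$.

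A *discrete model* gives the $j$th score mass $x_j$ in the negative class and $y_j$ in the positive class, where

$$x_j=w_j(1-t_j),\qquad y_j=w_jt_j,\qquad w_j>0,\qquad 1\ge t_1\ge\dots\ge t_J\ge0. \tag{1}$$

It is *normalized* if $\sum x_j=\sum y_j=1$. Its ROC curve is then the convex polygon with edges $(x_j,y_j)$. Its log-likelihood is

$$\sum_j\,(a_j\log x_j+b_j\log y_j). \tag{2}$$

This is the model in problem (6) of Lim and Won (2012). We use the conventions $0\log0=0$ and $0^0=1$.

Now consider $K$ studies of sizes $M_1,\dots,M_K$, with total $N$, and a set $\mathcal P$ of ordered pairs of studies. The *exact NPMLE* solves the following problem over normalized discrete models:

$$\begin{aligned}&\text{maximize}&&\text{the sum of the $K$ log-likelihoods (2)}\\&\text{subject to}&&R_k\ge R_l\ \text{ for all }(k,l)\in\mathcal P.\end{aligned}\tag{3}$$

Diagonal curves are feasible, and a maximizer exists by compactness.

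### 2.2 Cost-curve formulation

Associate with (1) the measure $\mu=\sum_jw_j\delta_{t_j}$ on $[0,1]$. For a finite measure $\mu$, let $\ell(\mu)$ be the supremum of (2) over the discrete models associated with it. Put $\ell(\mu)=-\infty$ if there are none. Normalization is the linear condition

$$\mu\in\mathcal M=\Big\{\mu:\ \int(1-t)\,d\mu=\int t\,d\mu=1\Big\}.$$

The members of $\mathcal M$ correspond one-to-one to convex ROC curves. The curve $R_\mu$ is traced by accumulating $(1-t,t)\,d\mu(t)$ in decreasing order of $t$. Its *cost curve* is

$$\Lambda_\mu(z)=\min_{(x,y)\text{ on }R_\mu}\{zx+(1-z)(1-y)\}=\int\{(1-z)t-(t-z)_+\}\,d\mu(t),\qquad 0\le z\le1 .$$

The cost curve lists the supporting lines of the ROC curve. Hence, on $\mathcal M$,

$$R_\mu\ge R_\nu\iff\Lambda_\mu\le\Lambda_\nu\iff\int f\,d\mu\le\int f\,d\nu\ \text{ for all continuous concave }f. \tag{4}$$

All constraints in (3) are thus linear in the measures. The difficulty is that $\ell$ is not concave.

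We measure error by $\operatorname{dist}(\mu,\nu)=\sup_z|\Lambda_\mu(z)-\Lambda_\nu(z)|$, the largest discrepancy in minimum expected cost. Moving a point by $(\varepsilon,-\varepsilon)$ raises each of its costs by $\varepsilon$. Therefore

$$\operatorname{dist}(\mu,\nu)\le\varepsilon\quad\Longrightarrow\quad R_\mu(x)\le R_\nu(x+\varepsilon)+\varepsilon, \tag{5}$$

where $R_\nu=1$ to the right of 1.

### 2.3 The ROCCH yields the concave envelope

The edges of the ROCCH divide the scores into consecutive blocks $g=1,\dots,G$. Let block $g$ contain $A_g$ negatives and $B_g$ positives, and put

$$C_g=A_g+B_g,\qquad\rho_g=B_g/C_g,\qquad q_g(t)=t^{\rho_g}(1-t)^{1-\rho_g}.$$

The numbers $\rho_1>\dots>\rho_G$ are the PAV-calibrated probabilities. Write $g(j)$ for the block of the $j$th score.

Since the hull lies above the empirical curve, $\Delta_j=\sum_{i\le j}(d_i\rho_{g(i)}-b_i)\ge0$, and $\Delta_J=0$. For $t_1\ge\dots\ge t_J$ it follows that

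$$\prod_jt_j^{b_j}(1-t_j)^{a_j}\le\prod_jq_{g(j)}(t_j)^{d_j}, \tag{6}$$

with equality if $t_j$ is constant on blocks. Indeed, for $0<t_j<1$ the logarithms of the two sides differ by $\sum_{j<J}\Delta_j(\operatorname{logit}t_j-\operatorname{logit}t_{j+1})$. The boundary cases follow by continuity.

A *split* of $\mu$ is a decomposition $\mu=\mu_1+\dots+\mu_G$ into nonnegative measures. Define the *hull log-likelihood*

$$\bar\ell(\mu)=\sum_jd_j\log d_j+\max_{\text{splits}}\ \sum_gC_g\log\frac{U_g}{C_g},\qquad U_g=\int q_g\,d\mu_g. \tag{7}$$

Apart from the first term, which is a constant, it depends on the data only through the ROCCH and the class sizes.

**Theorem 1** *For every study, $\bar\ell$ is the smallest concave, weakly upper semicontinuous function on the finite nonnegative measures on $[0,1]$ that is everywhere at least $\ell$.*

*Proof* The objective in (7) is concave and upper semicontinuous in the split, and measures of bounded mass form a compact set. Hence the maximum is attained, and $\bar\ell$ is concave and upper semicontinuous.

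Given a discrete model, put $\mu_g=\sum_{g(j)=g}w_j\delta_{t_j}$. By (6) and Jensen's inequality within blocks, (2) is at most

$$\sum_jd_j\log\{w_jq_{g(j)}(t_j)\}\le\sum_jd_j\log d_j+\sum_gC_g\log(U_g/C_g).$$

Thus $\ell\le\bar\ell$.

It remains to show that every continuous affine majorant $r+\int\psi\,d\mu$ of $\ell$ also majorizes $\bar\ell$. Taking all $t_j$ equal and letting $w_j\to\infty$ shows that $\psi\ge0$. After adding an arbitrarily small constant, we may assume $\psi>0$.

Let $t_g^*$ maximize $q_g/\psi$, with maximum $V_g>0$. We claim that $t_g^*\ge t_{g'}^*$ for $g<g'$. Otherwise both points lie in $(0,1)$, because $\rho_g>0$ and $\rho_{g'}<1$. Multiplying the two optimality inequalities then gives

$$(\rho_g-\rho_{g'})(\operatorname{logit}t_g^*-\operatorname{logit}t_{g'}^*)\ge0, \tag{8}$$

a contradiction.

So $t_j=t^*_{g(j)}$ and $w_j=d_j/\psi(t_j)$ define a discrete model, and equality holds in (6). Evaluating the majorant at this model gives

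$$r\ge\sum_jd_j\log d_j+\sum_gC_g\log V_g-M .$$

For any split of any measure, $U_g\le V_g\int\psi\,d\mu_g$. Using $\log x\le x-1$, we obtain

$$C_g\log(U_g/C_g)\le C_g\log V_g+\int\psi\,d\mu_g-C_g .$$

Summing over $g$ gives $\bar\ell(\mu)\le r+\int\psi\,d\mu$. □

The identification of the ROCCH as an NPMLE is the case $\psi(t)=m(1-t)+nt$ of this proof. Here $\int\psi\,d\mu=M$ on $\mathcal M$, and the model constructed above is

$$\hat x_j=d_j(1-\rho_{g(j)})/m,\qquad\hat y_j=d_j\rho_{g(j)}/n. \tag{9}$$

Its curve is the ROCCH. Its measure $\hat\mu$ maximizes both $\ell$ and $\bar\ell$ over $\mathcal M$, with a common maximum $\hat\ell$. For $\mu\in\mathcal M$ define

$$D(\mu)=\hat\ell-\bar\ell(\mu)=\min_{\text{splits}}\sum_g\Big(A_g\log\frac{A_g}m+B_g\log\frac{B_g}n-C_g\log U_g\Big).$$

**Lemma 1** *For $\mu\in\mathcal M$, $D(\mu)\ge2\min(m,n)\operatorname{dist}(\mu,\hat\mu)^2$.*

*Proof* Assume $D(\mu)<\infty$ and take an optimal split. Define four probability measures on $\{1,\dots,G\}\times[0,1]$ by their $g$th components:

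$$P_0:\ \frac{A_gq_g}{mU_g}\,\mu_g,\qquad P_1:\ \frac{B_gq_g}{nU_g}\,\mu_g,\qquad Q_0:\ (1-t)\mu_g,\qquad Q_1:\ t\mu_g .$$

Since $C_g\log q_g=A_g\log(1-t)+B_g\log t$,

$$m\,\mathrm{KL}(P_0\|Q_0)+n\,\mathrm{KL}(P_1\|Q_1)=D(\mu).$$

By Pinsker's inequality, $P_i$ and $Q_i$ are within $\{D(\mu)/(2\min(m,n))\}^{1/2}$ in total variation. The minimum cost of discriminating $P_0$ from $P_1$ is $\Lambda_{\hat\mu}(z)$, and that of discriminating $Q_0$ from $Q_1$ is $\Lambda_\mu(z)$. These differ by at most the larger of the two total variation distances. □

We define the *hull NPMLE* as a solution of the convex program

$$\begin{aligned}&\text{minimize}&&\textstyle\sum_kD_k(\mu^k)\\&\text{subject to}&&\mu^k\in\mathcal M,\qquad\Lambda_{\mu^k}\le\Lambda_{\mu^l}\ \text{ for all }(k,l)\in\mathcal P.\end{aligned}\tag{10}$$

Let $T$ be its value. Let $T^*$ be the amount by which the value of (3) falls short of $\sum_k\hat\ell_k$. By Theorem 1, $0\le T\le T^*$. The set $\mathcal P$ may contain both $(k,l)$ and $(l,k)$, so (10) also covers pooling studies that share one curve.

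**Corollary 1** *For any $\mathcal P$ and $\eta\in(0,1)$, a feasible point of (10) with value at most $T+\eta$ can be computed in time polynomial in $N$ and $1/\eta$.*

*Proof* Let $1/\varepsilon\ge2$ be an integer. We modify a solution and its splits in three steps.

First, *smooth* them by the map $t\mapsto(1-\varepsilon)t+\varepsilon/2$. Second, divide the mass at each $t$ between the two nearest multiples of $\varepsilon^2/2$, preserving its mean. Both steps preserve $\mathcal M$ and (4), because affine substitution and linear interpolation preserve concavity. Third, mix in a proportion $\varepsilon$ of the diagonal solution $\mu_g=(2/G)\delta_{1/2}$.

Each step multiplies every $U_g$ by at least $1-\varepsilon$, so the total loss is at most $6N\varepsilon$. For measures on the grid, the cost curves need only be compared at grid points. What remains is a convex program over a polytope of polynomial size. The third step ensures $U_g\ge\varepsilon/G$, so the objective has a polynomial Lipschitz constant. The ellipsoid method (Grötschel et al. 1988), with $1/\varepsilon=\lceil12N/\eta\rceil$, completes the proof. □

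## 3 The exact NPMLE is NP-hard

**Theorem 2** *For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate the value of (3) within additive error $N^{1-\gamma}$, when $K$ and the sample sizes are part of the input. This holds even if no scores are tied and $\mathcal P$ is a rooted tree with four levels.*

*Proof* We reduce from vertex cover (Karp 1972). Consider a graph on vertices $1,\dots,s-2$ and a budget $k\le s-2$. By adding isolated vertices we may assume $s\ge100$. Put $h=1/s$.

*Construction.* Let $f(x)=2x-x^2$. Let $I$ and $O$ interpolate $f$ linearly at the multiples of $h$ and of $h/2$, respectively. For a vertex $u$, let $\lambda_u$ be the line extending the edge of $I$ over $[uh,(u+1)h]$. The midpoint of that edge is

$$P_u=\big(p_u,\ f(p_u)-h^2/4\big),\qquad p_u=(u+\tfrac12)h .$$

For a graph edge $e=\{u,v\}$ with $u<v$, define three more lines: $\sigma$ through $(0,0)$ and $P_u$, $\chi$ through $P_u$ and $P_v$, and $\tau$ through $P_v$ and $(1,1)$. The slopes of $\sigma,\lambda_u,\chi,\lambda_v,\tau$ are

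$$2-p_u-\frac{h^2}{4p_u},\quad2-2p_u,\quad2-p_u-p_v,\quad2-2p_v,\quad1-p_v+\frac{h^2}{4(1-p_v)}. \tag{11}$$

They lie in $[0,2]$, and each exceeds the next by at least $h$. Let $W$ be the point at height $h^4$ above the midpoint of $P_uP_v$. Let $I_e$ be the convex ROC polygon through $(0,0),P_u,W,P_v,(1,1)$.

For each of $O$, $I$ and the $I_e$, create a *large* study with $m$ instances in each class. Here $m=8s^a$, for an integer constant $a\ge4$ chosen below. An edge $(x,y)$ of the polygon contributes $mx$ negatives followed by $my$ positives. These numbers are integers, and the ROCCH of the study is the given polygon.

Create also *small* studies: $Z$ with $s+k$ instances, and $Z_e$ with three instances for each $e$. In each, the top instance is positive and the others are negative. Denoting fitted curves by $\tilde O,\tilde I,\tilde I_e,Z,Z_e$, impose

$$\tilde O\ge Z\ge\tilde I,\qquad Z\ge Z_e\ge\tilde I_e\quad\text{for all }e.$$

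*If there is a cover $S$ of size $k$, then $T^*\le s^3$.* Fit the large studies by their hulls. Let $Z$ interpolate $f$ at the multiples of $h$ and at $p_u$, $u\in S$.

If $u\in S$, let $Z_e$ be the minimum of $\sigma$, $\tau$ and the line $WP_v$. These lines extend edges of $I_e$, so $Z_e\ge I_e$. One vertex of $Z_e$ is $P_v$, which lies on $I$. By (11), the other is within $h^3$ horizontally and $2h^3$ vertically of $P_u$. It lies below $Z$, because $Z$ passes $h^2/4$ above $P_u$ and has slopes at most 2. Thus $Z_e\le Z$. If only $v\in S$, use the line $P_uW$ in the same way.

The small studies contain at most $2s^2$ instances, and each receives probability at least $h/2$. Hence $T^*\le2s^2\log(2s)\le s^3$.

*If a feasible fit keeps every large study uniformly within $\varepsilon=h^{10}$ of its hull, then there is a cover of size at most $k$.* Put $\delta=h^8$. The slope of $O$ drops by $h$ at each point $ih$, $0<i<s$. If $Z$ were affine on $(ih-\delta,ih+\delta)$, we would have

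$$f(ih)-\varepsilon\le Z(ih)\le f(ih)-h\delta/2+\varepsilon,$$

which is false. This accounts for $s-1$ of the at most $s+k-1$ breakpoints of $Z$. So the set $S$ of vertices $u$ for which $Z$ has a breakpoint in $[uh+\delta,(u+1)h-\delta]$ has at most $k$ elements.

For $u\notin S$, the function $Z$ is affine on that interval and within $2\delta$ of $\lambda_u$ at its ends. By concavity,

$$Z\le\lambda_u+10h^7\quad\text{on }[0,1]. \tag{12}$$

Suppose that $S$ misses both ends of $e=\{u,v\}$. Put $p'=p_u+h^5$ and $p''=p_v-h^5$. Let $\omega$ be the line extending an edge of $Z_e$ over $p'$. Then $\omega\ge I_e-\varepsilon$ on $[0,1]$, and (12) gives

$$\omega(p')\le\lambda_u(p')+10h^7\le\chi(p')+3h^5 .$$

Comparing $\omega(p')$ with $\omega(p_u)$ shows that the slope of $\omega$ is at most that of $\lambda_u$ plus $h/2$. Comparing it with $\omega(p_v)$ shows that the slope is at least that of $\chi$ minus $h$. By (11),

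$$\omega(0)\ge p_uh/2-\varepsilon>0,\qquad\omega(1)\ge1+(1-p_v)h-\varepsilon>1 .$$

Thus $\omega$ extends the middle one of the three edges of $Z_e$. The same argument with left and right exchanged shows that the middle edge also lies over $p''$, and that $\omega(p'')\le\chi(p'')+3h^5$. So $Z_e\le\chi+3h^5$ between $p'$ and $p''$. At the abscissa of $W$, however, $Z_e\ge\chi+h^4-\varepsilon$. This contradiction shows that $S$ is a cover.

*The gap.* If there is no cover of size $k$, every feasible fit moves some large study by more than $\varepsilon$. Its hull has slopes at most 2, so (5) gives $\operatorname{dist}>\varepsilon/3$. By Lemma 1 and $\ell\le\bar\ell$,

$$T^*\ge2m/(9s^{20}).$$

Since $N\le2s^2m$, this exceeds $s^3+3N^{1-\gamma}$ when $a$ is large enough in terms of $\gamma$. The instance has polynomial size and $\sum_k\hat\ell_k$ is easily computed, so an approximation would decide vertex cover. □

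The reduction uses very unequal sample sizes. It also uses the fact that a discrete model has only one edge per observed score.

## 4 Accuracy of the two estimators

From now on we make the following assumption.

**(A)** In each study the two classes are independent random samples from continuous distributions, and the true ROC curve is convex.

There are then no ties, so $d_j=1$. The letter $c$ denotes absolute constants, which may change from line to line. For $u,v\in[0,1]$ put $\angle(u,v)=|\arcsin\sqrt u-\arcsin\sqrt v|$. Then $|u-v|\le\angle(u,v)\le\frac\pi2|u-v|^{1/2}$, and the Bernoulli divergence satisfies

$$\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\ge\tfrac8{\pi^2}\angle(u,v)^2. \tag{13}$$

A threshold exceeded by $i$ scores has a true operating point, an empirical one, and a *hull point* $\sum_{j\le i}(\hat x_j,\hat y_j)$.

**Lemma 2** *Assume (A). Let $0<\alpha\le1/2$ and $L=\log(N/\alpha)$. With probability at least $1-\alpha$, in every study and at every threshold, these three points have FPRs within $c\sqrt{L/m}$ and TPRs within $c\sqrt{L/n}$ of each other in the distance $\angle$.*

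*Proof* For a class of size $n$, apply the Chernoff bound in both directions for each of the $n+1$ values of the empirical rate. The probability that $n\,\mathrm{kl}(\text{empirical rate},\text{true rate})$ ever exceeds $x$ is at most $2(n+1)e^{-x}$. By (13), this settles the comparison of the true and empirical points.

For the hull points, regard a study as $M$ independent labelled draws with prevalence $n/M$, conditioned on having $n$ positives. The conditioning event has probability at least $1/(M+1)$. Before conditioning, and given the scores, the labels are independent, with success probabilities that are nonincreasing down the ranking. Apply the inequality of Hoeffding (1963) and a union bound. With probability at least $1-\alpha/2$, every interval $E$ of ranks in every study satisfies

$$|E|\,\mathrm{kl}(r_E,\pi_E)\le cL,$$

where $r_E$ is the observed proportion of positives and $\pi_E$ the mean success probability.

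Cut block $g$ into an upper part $E$ and a lower part $E'$. Then $r_E\le\rho_g\le r_{E'}$, whereas $\pi_E\ge\pi_{E'}$. Under this last constraint, the sum of the two weighted divergences is smallest at the pooled value $\rho_g$. Hence

$$|E|\,\mathrm{kl}(r_E,\rho_g)+|E'|\,\mathrm{kl}(r_{E'},\rho_g)\le cL .$$

By (13), the square roots of the observed and fitted counts of either class, in either part, differ by at most $c\sqrt L$. Observed and fitted counts agree on whole blocks, and adding equal amounts only reduces a difference of square roots. The same bound therefore holds for the counts above and below the threshold. Divide by the class size and apply the second inequality of (13). □

**Theorem 3** *Assume (A). Suppose that $\mathcal P$ has no directed cycle, that its directed paths contain at most $H$ studies, and that the true curves $\mu_0^k$ satisfy its constraints. Let $n_*$ be the smallest class size, $0<\alpha\le1/2$ and $L=\log(N/\alpha)$. With probability at least $1-\alpha$,*

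$$T\le T^*\le cH^3L^2N/n_*,$$

*and both the exact NPMLE and the hull NPMLE satisfy*

$$\max_k\operatorname{dist}(\mu^k,\mu_0^k)\le cH^{3/2}L\sqrt N/n_* .$$

*The studies need not be independent of each other.*

*Proof* We work on the event of Lemma 2 and construct a feasible point of (3) that loses little likelihood.

*Base polygons.* In each study replace (9) by

$$x_j=(1-1/M)\hat x_j+1/M^2,\qquad y_j=(1-1/M)\hat y_j+1/M^2 .$$

This model is normalized. It is convex because $x_j$ is nondecreasing and $y_j$ is nonincreasing. It loses at most 2 in log-likelihood. Its interior vertices, those with index $1,\dots,M-1$, have coordinates in $[N^{-2},1-N^{-2}]$.

Take $\delta=c_1\sqrt{L/n_*}$ with $c_1$ a large constant. In the distance $\angle$ and in each coordinate, every vertex is within $\delta$ of the empirical and true points of the corresponding thresholds. Also, every true point is within $\delta$ of an interior vertex.

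*A flow.* Put $\kappa=4L/\delta$ and

$$w(u)=u(1-u),\qquad v(u)=\min\{2\sqrt{w(u)},\ \kappa w(u)\}.$$

Let $\Phi_\gamma$ be the flow of $\dot u=v(u)$ on $[0,1]$. For $\gamma\ge0$,

$$\angle(\Phi_\gamma(u),u)\le\gamma,\qquad\log\Phi_\gamma'(u)=\int_0^\gamma v'(\Phi_s(u))\,ds. \tag{14}$$

Since $v$ is concave, $\Phi_\gamma$ is concave and its inverse $\Phi_{-\gamma}$ is convex. The time needed to travel between $u<u'$ in $[N^{-2},1-N^{-2}]$ is

$$\int_u^{u'}\frac{dx}{v(x)}\le\angle(u,u')+\frac{4\log N}\kappa\le\angle(u,u')+\delta. \tag{15}$$

Let $h_k<H$ be the number of arcs in the longest directed path starting at $k$, and put $\gamma_k=3\delta h_k$. Move each vertex $(X,Y)$ of polygon $k$ to $(\Phi_{-\gamma_k}(X),\Phi_{\gamma_k}(Y))$. The result is again a normalized discrete model.

*Feasibility.* Let $(k,l)\in\mathcal P$, and let $(X,Y)$ be an interior vertex of base polygon $l$. It is within $\delta$ of a true point of study $l$. Some true point of study $k$ lies weakly above and to the left of that point, and is within $\delta$ of an interior vertex $(X',Y')$ of base polygon $k$. By (15),

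$$\Phi_{-3\delta}(X')\le X,\qquad\Phi_{3\delta}(Y')\ge Y .$$

Since $\gamma_k\ge\gamma_l+3\delta$, the image of $(X',Y')$ lies weakly above and to the left of the image of $(X,Y)$. So the new polygon $k$ lies above every vertex of the new polygon $l$, and hence above the polygon itself.

*Loss.* Fix a study and write $\gamma=\gamma_k$. Let $Y_i$ be the TPR of the base vertex at the end of the edge of the $i$th positive. By concavity, the move multiplies the probability of this instance by at least $\Phi_\gamma'(Y_i)$. By (14), the positives lose at most

$$n\int_0^\gamma\Big|\int v'\,dF_s\Big|\,ds,$$

where $F_s$ is the empirical distribution function of the points $\Phi_s(Y_i)$.

The $i$th of these points is within $\gamma+\delta$ of $i/n$. Hence $\angle(F_s(u),u)\le\eta$ for all $u$, where $\eta=\gamma+2\delta\le3H\delta$. Taylor's formula for $\sin^2$ gives $|F_s(u)-u|\le2\eta\sqrt{w(u)}+\eta^2$. Since $\int_0^1v'\,du=0$, integration by parts yields

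$$\Big|\int v'\,dF_s\Big|\le2\eta\int\sqrt w\,(-dv')+\eta^2\int(-dv').$$

The last integral is $2\kappa$. As $|v'|\le\min(\kappa,2/\sqrt w)$, the other one satisfies

$$\int\sqrt w\,(-dv')=\int_0^1v'\,(\sqrt w)'\,du\le\int_0^1\frac{\min(\kappa,2/\sqrt w)}{2\sqrt w}\,du\le c\log(2+\kappa)\le cL .$$

The positives therefore lose at most $cnH^3\delta^2L$. The negatives are treated identically after reversing the ranking and replacing $u$ by $1-u$. Summing over the studies gives the bound on $T^*$.

Both estimators satisfy $\sum_kD_k(\mu^k)\le T^*$. Lemma 1 bounds their distance to the hulls by $\{T^*/(2n_*)\}^{1/2}$, and Lemma 2 gives $\operatorname{dist}(\hat\mu^k,\mu^k_0)\le\delta$. □

For fixed $K$ and class sizes of order $N$, the gap $T^*-T$ is thus $O_P(\log^2N)$, and both estimators are within a logarithmic factor of the parametric rate.

## 5 Likelihood ratio test of the ordering

Let $\mathcal H_0$ be the hypothesis that the true curves satisfy the constraints in $\mathcal P$. The statistic $T$ depends only on the hulls and the class sizes. We show that this reduction of the data costs nothing in error exponent. Put

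$$b=\sum_{k=1}^K\big\{3(\pi M_k)^{1/3}+\log(M_k+1)\big\}.$$

**Theorem 4** *Assume (A), let the studies be independent, and let $\mathcal P$ be arbitrary.*

*(a) Under $\mathcal H_0$, $P(T>b+x)\le e^{-x}$ for every $x\ge0$.*

*(b) Consider any test, based on ranks or not, whose size under $\mathcal H_0$ is at most $\beta$. For all distributions satisfying (A) and all $x\ge0$,*

$$P(\text{the test rejects and }T\le x)\le\frac1N+\beta\exp\big(x+cKN^{2/3}\log N\big).$$

*Proof* Both parts use the optimality conditions for (7). Suppose $\bar\ell(\mu)>-\infty$, take an optimal split, and put

$$\psi(t)=\max_g\,C_gq_g(t)/U_g .$$

The split also maximizes the linearized objective $\sum_g(C_g/U_g)\int q_g\,d\mu_g'$ over splits $(\mu_g')$. The maximum of this objective is $\int\psi\,d\mu$. Therefore

$$\psi=C_gq_g/U_g\quad\mu_g\text{-a.e.},\qquad\int\psi\,d\mu_g=C_g,\qquad\int\psi\,d\mu=M. \tag{16}$$

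(a) Consider one study with true measure $\mu$. Parametrize scores by $s=\mathrm{FPR}+\mathrm{TPR}\in[0,2]$. The class densities are then $1-t(s)$ and $t(s)$, where $t(\cdot)$ is nonincreasing and carries Lebesgue measure to $\mu$. By (6) and (16), a sequence $\omega$ of ranked labels has probability

$$\begin{aligned}P(\omega)&=m!\,n!\int_{s_1<\dots<s_M}\prod_jt(s_j)^{b_j}\{1-t(s_j)\}^{a_j}\,ds\\&\le m!\,n!\prod_g(U_g/C_g)^{C_g}\int_{s_1<\dots<s_M}\prod_j\psi(t(s_j))\,ds=\frac{m!\,n!\,M^M}{M!}\,e^{\bar\ell(\mu)} .\end{aligned}$$

If $\bar\ell(\mu)=-\infty$, some $q_g$ vanishes $\mu$-a.e., and $P(\omega)=0$.

Write $W(\omega)=\prod_g\rho_g^{B_g}(1-\rho_g)^{A_g}$, so that $e^{\hat\ell}=W(\omega)/(m^mn^n)$. A binomial mode has probability at least $1/(M+1)$, so

$$E\,e^{D(\mu)}\le(M+1)\sum_{\omega\in\{0,1\}^M}W(\omega).$$

To evaluate the sum, we use a classical representation (Spitzer 1956; Abramson and Pitman 2011). Take a random walk with $M$ i.i.d. steps and an independent uniform permutation of $\{1,\dots,M\}$. For each cycle, form an edge whose width is the length of the cycle and whose rise is the sum of its steps. Sorted by slope, these edges have the law of the least concave majorant of the walk. The result for continuous steps extends to discrete steps by adding vanishing continuous noise.

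Apply this to fair binary steps. The quantity $W$ is a product over the edges of the majorant, and is unchanged when an edge is subdivided. The cycle index formula therefore shows that $\sum_\omega W(\omega)$ is the coefficient of $z^M$ in

$$\exp\Big(\sum_{j\ge1}\frac{S_jz^j}j\Big),\qquad S_j=\sum_{i=0}^j\binom ji\Big(\frac ij\Big)^i\Big(1-\frac ij\Big)^{j-i}.$$

We have $S_j\le2\sqrt j$ (Willems et al. 1995). Taking $z=e^{-\theta}$ with $\theta=(\pi/M^2)^{1/3}$ bounds the coefficient by

$$\exp\big(M\theta+2\sqrt{\pi/\theta}\big)=\exp\{3(\pi M)^{1/3}\}.$$

Up to logarithmic factors, this exponent is known from online isotonic regression (Kotłowski et al. 2016).

Under $\mathcal H_0$ the true curves are feasible in (10). By independence $Ee^T\le e^b$, and Markov's inequality proves (a).

(b) Let $\mathcal E$ be the event of Lemma 2 with $\alpha=1/N$. Fix a $K$-tuple of hulls for which $T\le x$. Smooth a solution of (10), as in Corollary 1, with $\varepsilon=1/N$. This gives feasible measures $\nu^k$ with $\sum_kD_k(\nu^k)\le x+2$, supported where $|\operatorname{logit}t|\le\log(2N)$. We turn them into distributions in $\mathcal H_0$.

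Consider one study and drop $k$. Let $\Pi$ be the mixture of its true class distributions with weights $m/M$ and $n/M$. Replace each score by its upper tail probability $u$ under $\Pi$, so that $\Pi$ becomes uniform on $(0,1)$. Take $\psi$ from (16) for $\nu$. Let $t(u)$ be the nonincreasing function with distribution $\psi\nu/M$, and define

$$f_0(u)=\frac{M\{1-t(u)\}}{\psi(t(u))},\qquad f_1(u)=\frac{M\,t(u)}{\psi(t(u))}.$$

These are class densities with ROC curve $R_\nu$.

Divide $(0,1)$ into consecutive intervals of lengths $C_g/M$, and let $\rho(u)=\rho_g$ on the $g$th. By the argument for (8), the parts $\nu_g$ of the optimal split lie in decreasing order of $t$. By (16), $\psi(t(u))=C_gq_g(t(u))/U_g$ almost everywhere on the $g$th interval. Consequently

$$M\int_0^1\{\rho\log f_1+(1-\rho)\log f_0\}\,du=M\log M+\bar\ell(\nu). \tag{17}$$

Moreover,

$$\log f_1=\min_g\Big\{\log\frac{MU_g}{C_g}+(1-\rho_g)\operatorname{logit}t\Big\},\qquad\log f_0=\min_g\Big\{\log\frac{MU_g}{C_g}-\rho_g\operatorname{logit}t\Big\}.$$

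Both functions are monotone in $u$, with total variation at most $2\log(2N)$.

Suppose that $\mathcal E$ occurs and the sample has the fixed hulls. By Lemma 2, the numbers of positives and negatives in $(0,u]$ are within $c\sqrt{N\log N}$ of $M\int_0^u\rho$ and $M\int_0^u(1-\rho)$, for all $u$. Integration by parts and (17) show that the log-density of the sample under $(f_0,f_1)$ is at least

$$M\log M+\bar\ell(\nu)-c\sqrt N\log^{3/2}N .$$

The true class densities are $M\{1-p(u)\}/m$ and $Mp(u)/n$ for a nonincreasing function $p$. By (6), the true log-density of the sample is at most $M\log M+\hat\ell$.

On this event, the likelihood ratio of the truth to one fixed member of $\mathcal H_0$ is therefore at most $\exp(x+2+cK\sqrt N\log^{3/2}N)$. The probability that the event occurs and the test rejects is at most $\beta$ times this number.

Finally, in units of counts the edges of a hull are distinct nonnegative integer vectors whose coordinates sum to $M$. There are thus at most $cM^{2/3}$ edges, and at most $\exp(cKN^{2/3}\log N)$ tuples of hulls. Sum over the tuples and add $P(\mathcal E^c)\le1/N$. □

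**Corollary 2** *In the setting of Theorem 4, fix $K$ and $0<r'<r$. The test that rejects when $T>b+r'N$ has size at most $e^{-r'N}$. Its power is at least that of any test of size $e^{-rN}$, minus a term that tends to zero as $N\to\infty$, uniformly over all distributions satisfying (A).*

*Proof* Take $x=r'N$ in (a), and take $\beta=e^{-rN}$ and $x=b+r'N$ in (b). □

If the classifiers are scored on a common test set, the studies are dependent. Theorem 3 still applies. Hölder's inequality, in place of independence in (a), gives $P(T>b+Kx)\le e^{-x}$ under $\mathcal H_0$. We do not claim optimality in that design.

## 6 Conclusion

The ROCCH determines not only the maximizer of the nonparametric log-likelihood but also its concave envelope in cost-curve coordinates. This matters when curves are constrained jointly, since the exact problem can be NP-hard while the envelope always gives a convex program. Under the sampling assumptions of Sects. 4 and 5, that program estimates a fixed number of ordered curves at nearly the parametric rate when class sizes are comparable, and tests their ordering with the best possible error exponent. We have not settled the complexity of the exact problem for a total order or a fixed number of curves, nor found an optimal test for classifiers that share a test set.
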